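\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{tool}{Theorem}
\renewcommand{\thetool}{\Roman{tool}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Bad}{\operatorname{Bad}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}
\title{Counting odd cliques in MapReduce\\ below the multiway join bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the communication needed to count the $k$-cliques of a graph with $m$ edges in MapReduce, when mappers and reducers have only $S$ words of memory. Multiway joins solve the problem with communication $\tO(m^{k/2}/S^{k/2-1})$, which is optimal for algorithms that bring together the edges of every clique.

We show that for every odd $k\ge 3$ this bound can be beaten by a polynomial factor on all graphs, however sparse or skewed. For every $\delta>0$ there is an $\varepsilon>0$ such that, whenever $m^\delta\le S\le m^{1-\delta}$, a randomized constant-round algorithm returns the exact count with high probability using communication $O(m^{k/2-\varepsilon}/S^{k/2-1})$. Its reducers evaluate a low-degree polynomial on linear combinations of edge lists. The constant $\varepsilon$ is very small, the local running time is polynomial but not optimal, and the coding method provably does not extend to even $k$.

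As a consequence, triangles can be detected with high probability in $O(n^{1/3-\varepsilon})$ rounds of the CONGEST model, for an absolute constant $\varepsilon>0$. Triangle detection is thus polynomially easier than triangle listing in that model.

\bigskip
\noindent{\bf Keywords:} Clique counting, graph algorithms, MapReduce, communication cost, distributed algorithms
\end{abstract}

%==============================================================
\section{Introduction}

Counting triangles and larger cliques is a basic step in the analysis of large networks. When a network is spread over a cluster, two resources matter most: the memory $S$ of a single machine and the total amount of data that the machines exchange. Finocchi, Finocchi, and Fusco~\cite{FFF14} gave a MapReduce algorithm that counts the $k$-cliques of a graph with $m$ edges using communication $O(m^{3/2})$ for every constant $k$. As they point out, it needs local space linear in $m$. This raises the question of what exact counting costs when local space is truly sublinear.

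The standard answer is the multiway join~\cite{SV11,AFU13}. It hashes the nodes into $b=\sqrt{m/S}$ buckets and gives each $k$-tuple of buckets to a reducer, for a communication cost of order
\begin{equation}\label{eq:join}
M_0=m\,b^{k-2}=\frac{m^{k/2}}{S^{k/2-1}}.
\end{equation}
With a separate treatment of high-degree nodes, this bound holds on all graphs up to logarithmic factors~\cite{KBS16}. It cannot be improved as long as the edges of each clique have to meet at some reducer: a graph can have $\Omega(m^{k/2})$ cliques on $k$ nodes, while $S$ edges form only $O(S^{k/2})$ of them (see~\cite{ASSU13}).

A counting algorithm is not obliged to see the cliques that it counts. On dense graphs, fast matrix multiplication counts triangles with less communication than listing requires~\cite{CKK19}. It does so by adding up blocks of the adjacency matrix before shipping them. On sparse graphs this saving disappears, since a sum of sparse blocks can be as long as all of its terms together. One can restrict the matrix product to nodes of degree above a threshold $\Delta$~\cite{AYZ97}, but in the worst case this handles at least $m\Delta+(m/\Delta)^2\ge m^{4/3}$ items. Whatever the exponent of matrix multiplication, it therefore improves on~(\ref{eq:join}) only when $S<m^{1/3}$.

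The same obstacle appears in distributed computing. In the CONGEST model triangles can be listed in $\tO(n^{1/3})$ rounds~\cite{CPSZ21}, and listing needs $\widetilde\Omega(n^{1/3})$ rounds~\cite{IL17,PRS18}. To our knowledge, the fastest published way to detect a triangle is still to list them all (see Open Problem~2.3 in~\cite{C22}).

\paragraph{Our results.} We give a way of compressing sparse edge lists by linear combinations while retaining the ability to count cliques exactly. In particular:
\begin{itemize}
\item For every odd $k\ge3$ and every $\delta>0$, we count the $k$-cliques of an arbitrary graph with communication $O(M_0/m^{\varepsilon})$, where $\varepsilon=\varepsilon(k,\delta)>0$, for any local space $S\in[m^{\delta},m^{1-\delta}]$ (Theorem~\ref{th:main}). The algorithm is randomized and takes a constant number of rounds. It makes no assumption on density, degrees, or the number of cliques.
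\item We detect triangles in $O(n^{1/3-\varepsilon})$ CONGEST rounds, with high probability, for an absolute constant $\varepsilon>0$. In the same time the nodes compute integers that add up to the exact number of triangles (Theorem~\ref{th:congest}).
\item Both results rest on a coded version of the multiway join that can evaluate any polynomial of degree $D$, and whose saving in the exponent decays only polylogarithmically with $D$ (Theorem~\ref{th:gadget}). Such codes exist for odd $k$ and do not exist for even $k$ (Lemma~\ref{le:even}).
\end{itemize}
These results are theoretical. We have not computed the constants $\varepsilon$, which are very small, and our reducers take polynomial but not optimal time.

Our building blocks are Pan's trilinear aggregation~\cite{P78} and computation on polynomial secret shares~\cite{S79,BGW88,CDI05}. Like recent sequential algorithms~\cite{G26,JMN26}, we expand a product into many terms and do not treat all of them in the same way. Appendix~A discusses these sources, and all proofs are in Appendix~B.

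%==============================================================
\section{Preliminaries}

Graphs are simple and undirected, $m$ is an upper bound on the number of edges, and $\Gamma(u)$ is the set of neighbors of $u$. We write $[n]=\{1,\dots,n\}$ and use binary logarithms. The parameters $k$ and $\delta$ are constants, $m$ is sufficiently large, and $\tO$ hides polylogarithmic factors. An event holds with high probability (w.h.p.) if it fails with probability at most $m^{-c}$, for a constant $c$ of our choice. A \emph{pair} $e=\{i,j\}$ is a two-element subset of $[k]$. We denote by $\langle x\rangle$ the unit vector indexed by an object $x$.

\medskip
\noindent{\bf MapReduce.} We use the model of~\cite{KSV10}. In each round, mappers transform key-value pairs one at a time, and the values with a common key are then handed to one reducer. Sizes are measured in words of $O(\log m)$ bits, and a node name fits in a word. The \emph{local space} bounds the input, the output, and the memory of each map or reduce instance. The \emph{communication cost} is the total size of all key-value pairs. Instances must run in time polynomial in $m$.

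With local space $S\ge m^\delta$, polynomially many items can be sorted and prefix-summed w.h.p.\ in $O(1)$ rounds with linear communication~\cite{GSZ11}. Within the same bounds we can compute degrees, rename nodes to $[2m]$, attach node data to edges, and number the items in each group. An item can be sent to $t$ reducers at cost $O(t)$ through a tree of degree $S$. We use these operations without further mention.

%==============================================================
\section{Coded partitions}
\label{se:plans}

The multiway join partitions the tuples of buckets into cells, and ships to each cell all the data that it touches. We will use several partitions at once, and ship to each cell only a few linear combinations of the data. Fix an integer $D\ge2$ and a prime field $\F$, larger than all the constants that arise below.

\paragraph{Sharings.} A \emph{sharing scheme} with index set $\Lambda$ consists of a linear subspace $\mathcal C\subseteq\F\times\F^\Lambda$ that contains the all-ones vector, and of coefficients $\lambda_\ell\in\F$ such that
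\[
x^{(1)}\cdots x^{(D)}=\sum_{\ell\in\Lambda}\lambda_\ell\,u^{(1)}_\ell\cdots u^{(D)}_\ell
\qquad\text{for all }(x^{(1)},u^{(1)}),\dots,(x^{(D)},u^{(D)})\in\mathcal C.
\]
Vectors $(u_\ell)_{\ell\in\Lambda}$ are \emph{shares} of a vector $x$ if, in each coordinate, they form together with $x$ an element of $\mathcal C$. Applying a linear map to shares of $x$ gives shares of the image of $x$. Moreover, arguing monomial by monomial,
\begin{equation}\label{eq:share}
\Psi(x)=\sum_{\ell\in\Lambda}\lambda_\ell\,\Psi(u_\ell)\qquad\text{for every polynomial $\Psi$ of degree at most $D$.}
\end{equation}

\paragraph{Plans.} A \emph{plan} $F$ of degree $D$ and \emph{volume} $v$ on a finite set $\Omega$ consists of a sharing scheme and, for each $\ell\in\Lambda$, a partition of $\Omega$ into \emph{cells} of exactly $v$ points. Its \emph{size} is $|\Lambda|$. For a map $f$ from $\Omega$ to vectors over $\F$, let $\cost_F(f)$ be the least $d$ for which there are maps $u_\ell$ such that:
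\begin{enumerate}
\item for every $\omega\in\Omega$, the vectors $u_\ell(\omega)$ are shares of $f(\omega)$;
\item for every $\ell$ and every cell $Q$ of the $\ell$-th partition, the vectors $u_\ell(\omega)$ with $\omega\in Q$ span a space of dimension at most $d$.
\end{enumerate}
An ordinary partition into equal cells is a plan of size one, whose only share is the vector itself. Plans can be combined by three rules.

\begin{lemma}\label{le:rules}
\begin{enumerate}
\item[(a)] $\cost_F(f)$ is at most the largest number of values that $f$ takes on a cell. For all scalars $c_j$ we have $\cost_F(\sum_jc_jf_j)\le\sum_j\cost_F(f_j)$.
\item[(b)] Plans $F$ on $\Omega$ and $F'$ on $\Omega'$ have a product $F\times F'$ on $\Omega\times\Omega'$. Volumes multiply, sizes multiply, and $\cost_{F\times F'}(f\otimes f')\le\cost_F(f)\cost_{F'}(f')$.
\item[(c)] Plans $F_1,\dots,F_J$ of equal volume on $\Omega$ have a mixture $F$ of the same volume, whose size is the sum of their sizes. If $f=\sum_Af_A$, and each $A$ is given a set $\Bad(A)\subseteq[J]$ of fewer than $J/D$ indices, then
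\[
\cost_F(f)\le\max_{j\in[J]}\ \sum_{A:\ j\notin\Bad(A)}\cost_{F_j}(f_A).
\]
\end{enumerate}
\end{lemma}

The mixture does not depend on $f$. Rule (c) thus lets every term of every map opt out of a small fraction of the plans.

\paragraph{Plans for cliques.} A \emph{board} of \emph{width} $\beta$ is a set $\Omega=\Omega_1\times\dots\times\Omega_k$, where $\Omega_i=\{0,1\}^{\beta_i}$ and $\sum_i\beta_i=\beta$. We think of $\Omega_i$ as the buckets for the $i$-th node of a clique. For a pair $e=\{i,j\}$ let $\chi_e(\omega)=\langle\omega_i,\omega_j\rangle$. Suppose that we partition a board into boxes, in which $s$ bits of every coordinate vary. The volume is then $2^{ks}$ and every $\chi_e$ has cost $2^{2s}$. This is the multiway join, and for odd $k$ it can be beaten.

\begin{theorem}\label{th:gadget}
For every odd $k\ge3$ there is a constant $c$ with the following property. For every $D\ge2$ there are a board of width $O(\log^cD)$, a plan $F$ of degree $D$ on it with volume $2^{ks}$ and size $N$, and a number $\tau\ge2\log(2N)$, such that $\cost_F(\chi_e)\le2^{2s-\tau}$ for all pairs $e$.
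\end{theorem}

The idea of the proof is as follows. Take an involution $\iota$ that exchanges bits between the coordinates of a small board, and write
\[
\chi_e=(\chi_e+\chi_e\circ\iota)-\chi_e\circ\iota .
\]
The first term is constant on the cells $\{\omega,\iota\omega\}$, so these cells give it a factor two in volume for free. The second term reads different bits from $\chi_e$, and we arrange that it is very cheap in another plan. On a product of many small boards, $\chi_e$ expands into many terms, and each term is cheap for most ways of choosing one of the two plans on each factor. Rule (c) then applies. The fraction of bad choices falls exponentially with the number of factors, which explains the mild dependence on $D$.

On each factor one pair has to be left unexpanded. Spreading this expense over $h$ pairs pays off when $h>k/2$, while fewer than $k/2$ pairs are easy to handle directly. We argue by induction on $h$, and for odd $k$ we never meet the case $h=k/2$. That case is a real obstruction.

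\begin{lemma}\label{le:even}
Let $k$ be even and $D\ge k/2$. If a plan of degree $D$, volume $v$, and size $N$ on a board has $\cost(\chi_e)\le d$ for all pairs $e$, then $Nd^{k/2}\ge v$.
\end{lemma}

%==============================================================
\section{Exact counting}
\label{se:exact}

Let $b$ and $M_0$ be as in~(\ref{eq:join}), and set $\eta=\delta/(1000k)$ and $g=m^\eta$. For $m^\delta\le S\le m^{1-\delta}$ we have
\begin{equation}\label{eq:room}
b\ge g^{500k}\qquad\text{and}\qquad S\ge g^{1000k}.
\end{equation}
For each power of two $\Delta$, the nodes with degree in $(\Delta/2,\Delta]$ form a \emph{degree class}. We consider separately each of the $O(\log^km)$ sequences $V_1,\dots,V_k$ of classes, with degree bounds $\Delta_1,\dots,\Delta_k$, and count the tuples in $V_1\times\dots\times V_k$ that form a clique. The sequence is \emph{balanced} if $\Delta_i\le m/(bg)$ for all $i$, and \emph{skewed} otherwise. We compute modulo a prime between $(2m)^k$ and $2(2m)^k$, so that residues determine counts.

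\paragraph{Balanced classes.} Let $\gamma>0$ be a small constant. The algorithm uses the $T$-th power $F^T$ of a plan from Theorem~\ref{th:gadget}, where $T=\Theta(\log m)$, and an integer $b_0$. It has three stages, each of $O(1)$ rounds.

\begin{description}
\item[Stage 1:] \emph{packing the edge lists.} Independently for each $i$, hash $V_i$ at random into the $n$ buckets $\Omega_i^T\times[b_0]$. For each pair $e=\{i,j\}$ and each two buckets, list the $\tO(m/n^2)$ edges between them in numbered slots. Write the name $(v_i,v_j)$ of an edge as $D_0=\lceil3/\gamma\rceil$ digits in base $\lceil m^\gamma\rceil$. Represent the list by a vector $X$, called a \emph{block}, where $X[\sigma,r,y]=1$ if slot $\sigma$ holds an edge whose $r$-th digit is $y$, and $X[\sigma,r,y]=0$ otherwise. All blocks have the same length.

\item[Stage 2:] \emph{encoding.} For each index $\ell$ of $F^T$, each cell $Q$ of its partition, and each pair $e$, fix a small spanning set for the shares of $\chi_e$ on $Q$. For each $(x_i,x_j)\in[b_0]^2$, a vector of this set prescribes a linear combination of the blocks of $e$ whose buckets end in $x_i$ and $x_j$. Compute these combinations.

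\item[Stage 3:] \emph{counting on shares.} The reducer with key $(\ell,Q,x_1,\dots,x_k)$ receives its combinations. For each $\omega\in Q$ it rebuilds the $\ell$-th shares of the blocks at $(\omega,x)$, and evaluates on them the polynomial
\begin{equation}\label{eq:psi}
\Psi\big((X_e)_e\big)=\sum_{v_1,\dots,v_k\in[2m]}\ \prod_{e=\{i<j\}}\ \sum_{\sigma}\ \prod_{r=1}^{D_0}X_e\big[\sigma,r,\mathrm{digit}_r(v_i,v_j)\big].
\end{equation}
It emits $\lambda_\ell$ times the sum of these values. All emitted numbers are then added.
\end{description}

\begin{lemma}\label{le:balanced}
For odd $k$ and suitable $\gamma$, $T$, and $b_0$, the algorithm counts the cliques of a balanced sequence w.h.p., with local space $\tO(S)$ and communication cost $\tO(M_0/m^{\varepsilon_0})$, where $\varepsilon_0=\varepsilon_0(k,\delta)>0$.
\end{lemma}

Blocks are longer than edge lists by a factor of about $m^\gamma$, and $\Psi$ has degree $O(1/\gamma)$. The plan saves a factor $m^{1/\mathrm{polylog}(1/\gamma)}$, which outweighs this loss when $\gamma$ is small.

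\paragraph{Skewed classes.} Nodes of very high degree cannot be hashed evenly, but there are few of them. For $k\ge5$ it turns out that either an ordinary multiway join or the neighborhood subgraphs of~\cite{FFF14} already beat $M_0$. For $k=3$ one more case remains, in which two sides of the triangle are thin dense matrices and the third is sparse. We handle it with a trilinear identity that rarely uses the sparse side.

\begin{lemma}\label{le:skewed}
For odd $k$, the cliques of a skewed sequence can be counted w.h.p.\ in $O(1)$ rounds, with local space $\tO(S)$ and communication cost $\tO(M_0/g)$.
\end{lemma}

The two lemmas give our main result.

\begin{theorem}\label{th:main}
For every odd $k\ge3$ and every $\delta\in(0,1/2]$ there is an $\varepsilon>0$ with the following property. If $m^\delta\le S\le m^{1-\delta}$, then the $k$-cliques of any graph with at most $m$ edges can be counted exactly, w.h.p., in $O(1)$ MapReduce rounds with local space $O(S)$ and communication cost
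\[
O\big(m^{k/2-\varepsilon}/S^{k/2-1}\big).
\]
\end{theorem}

%==============================================================
\section{Distributed triangle counting}

In the CONGEST model the input graph is the communication network itself. It has $n$ nodes, and in each round $O(\log n)$ bits can cross each edge. Here high probability refers to $n$. Chang, Pettie, Saranurak, and Zhang~\cite{CPSZ21} list triangles by cutting the network into well-connected clusters and running a multiway join in each of them. The clusters may be sparse and may have very uneven degrees. Theorem~\ref{th:main} tolerates both, and can therefore replace the join.

\begin{theorem}\label{th:congest}
There are an absolute constant $\varepsilon>0$ and a randomized CONGEST algorithm with $O(n^{1/3-\varepsilon})$ rounds after which, w.h.p., the nodes hold nonnegative integers whose sum is the number of triangles. In particular, some node holds a positive integer if and only if the network contains a triangle.
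\end{theorem}

In a connected network, making the sum known to all nodes takes a further number of rounds proportional to the diameter.

%==============================================================
\section{Concluding remarks}

We have shown that, for odd $k$ and local space between $m^\delta$ and $m^{1-\delta}$, the multiway join bound is not the true cost of exact clique counting. Three questions remain. The first is whether Theorem~\ref{th:main} holds for even $k$, where Lemma~\ref{le:even} rules out plans. The second is how large the saving can be. Our exponent still grows linearly with $k$, and we do not know whether the communication cost of~\cite{FFF14}, whose exponent is independent of $k$, is attainable with local space $m^{1-\delta}$ for a fixed $\delta$. The third is whether communication can be saved while keeping the total work within $O(m^{k/2})$.

%==============================================================
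\section*{Appendix A: extended related work}

The partition algorithm for triangles is due to Suri and Vassilvitskii~\cite{SV11}, and its extension to other subgraphs to Afrati, Fotakis, and Ullman~\cite{AFU13}. Koutris, Beame, and Suciu~\cite{KBS16} obtain load $\tO(m/p^{2/k})$ on $p$ machines for arbitrary inputs, which is~(\ref{eq:join}) in another form. The same tradeoff governs triangle enumeration in external memory~\cite{PS14}. Biswas {\em et al.}~\cite{BELMR} count cliques exactly with sublinear local space, with total space bounded in terms of the arboricity. All of these algorithms find the cliques that they count. The closest algebraic result is the distributed matrix multiplication of Censor-Hillel {\em et al.}~\cite{CKK19}, which counts triangles without finding them but treats the adjacency matrix as dense.

Several ideas in our proofs come from earlier work. Adding two terms with permuted indices and then correcting for the error is Pan's trilinear aggregation~\cite{P78}; identity~(\ref{eq:pan}) below is of exactly this kind. Coded caching~\cite{MN14} similarly lets one sum serve several requests. Evaluating polynomials on shares goes back to~\cite{S79,BGW88} and is used for distributed computation in~\cite{Y19}. The shares in Lemma~\ref{le:rules}(c) come from the conversion of replicated shares to polynomial shares by Cramer, Damg{\aa}rd, and Ishai~\cite{CDI05}. Writing an index as a few unit vectors, so that equality has low degree, is standard in private information retrieval~\cite{CGKS98}. Lemma~\ref{le:even} is a flattening argument, as used for the $4$-clique tensor in~\cite{AKK19}.

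Choosing a different evaluation for each term of an expansion underlies the small-space clique algorithm of Jabal Ameli, Mohrin, and Nederlof~\cite{JMN26} and the recent subexponential algorithms for satisfiability (see the account of Gaspers~\cite{G26}). Alman and Vassilevska Williams~\cite{AV26} speed up triangle problems in sparse lopsided graphs, a setting close to the last case of Lemma~\ref{le:skewed}. These works concern sequential time. The new ingredient here is Theorem~\ref{th:gadget}, whose saving decays slowly enough with the degree to pay for the encoding of sparse lists.

%==============================================================
\section*{Appendix B: proofs}

\subsection*{Tools from the literature}

We use the following weak form of the Chernoff bound (see~\cite{SSS95}).

\begin{tool}\label{to:chernoff}
A sum of independent random variables with values in $[0,a]$ and total expectation at most $\mu$ is $O((\mu+a)\log m)$ w.h.p. It suffices that the variables be $c\log m$-wise independent for a large enough constant $c$.
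\end{tool}

The next consequence is standard in the analysis of multiway joins.

\begin{tool}\label{to:hash}
Let a bipartite graph have $O(m)$ edges, and degrees at most $\Delta_1$ and $\Delta_2$ on its two sides. Hash the sides independently at random into $n_1$ and $n_2$ buckets, where $n_1,n_2\le m^{O(1)}$. W.h.p., the number of edges between any two buckets is
\[
\tO\Big(\frac{m}{n_1n_2}+\frac{\Delta_1}{n_2}+\frac{\Delta_2}{n_1}+1\Big).
\]
\end{tool}
\begin{proof}
Hash the first side. By Theorem~\ref{to:chernoff}, each bucket has total degree $\tO(m/n_1+\Delta_1)$, and each node of the second side has $\tO(\Delta_2/n_1+1)$ neighbors in it. Now hash the second side and apply Theorem~\ref{to:chernoff} again.
\end{proof}

The last two tools concern the CONGEST model on networks with at most $n$ nodes.

\begin{tool}[\cite{CPSZ21}]\label{to:decomp}
For all constants $\alpha,\zeta\in(0,1)$, one can w.h.p.\ partition the nodes into clusters in $\tO(n^\zeta)$ rounds, so that at most an $\alpha$ fraction of the edges join different clusters and every cluster with more than one node induces a subgraph of conductance at least $1/\mathrm{polylog}\,n$.
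\end{tool}

\begin{tool}[\cite{GKS17}; see also~\cite{CPSZ21}]\label{to:route}
Suppose that a network has conductance at least $1/\mathrm{polylog}\,n$, that each node $u$ is the source and the destination of $O(\deg u)$ messages, and that the sources know the identifiers of the destinations and their degrees up to a factor two. Then all messages can be delivered w.h.p.\ in $n^{o(1)}$ rounds.
\end{tool}

\subsection*{Coded partitions}

\begin{proof}[Proof of Lemma~\ref{le:rules}]
(a) The scheme contains the all-ones vector, so we may take $u_\ell=f$ for all $\ell$. This gives the first claim. For the second, take the corresponding linear combination of optimal shares. On each cell it lies in the sum of their spans.

For the other parts we compose schemes. Let $\mathcal C$ be a scheme with coefficients $\lambda_j$, and for each index $j$ let $\mathcal C_j$ be a scheme with coefficients $\lambda_{j\ell}$. The composite consists of all $(x,(u_{j\ell})_{j,\ell})$ for which there are $y_j$ with $(x,(y_j)_j)\in\mathcal C$ and $(y_j,(u_{j\ell})_\ell)\in\mathcal C_j$ for every $j$. This is a linear space that contains the all-ones vector. Applying the product identity twice shows that it is a scheme with coefficients $\lambda_j\lambda_{j\ell}$.

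(b) Compose the scheme of $F$ with copies of the scheme of $F'$, and give index $(j,\ell)$ the product of the two partitions. Let $u_j$ and $u'_\ell$ be optimal shares of $f$ and $f'$. Then the vectors $u_j(\omega)\otimes u'_\ell(\omega')$ are shares of $f(\omega)\otimes f'(\omega')$, with intermediate values $u_j(\omega)\otimes f'(\omega')$. On a product cell they lie in the tensor product of the two spans.

(c) Let $\mathcal C$ consist of the vectors $(\varphi(0),(\varphi(1),\dots,\varphi(J)))$, for polynomials $\varphi$ of degree less than $J/D$. A product of $D$ such polynomials has degree less than $J$, so Lagrange interpolation makes $\mathcal C$ a scheme. The mixture is its composite with the schemes of $F_1,\dots,F_J$, each index keeping its partition. The polynomial
\[
\varphi_\omega(y)=\sum_Af_A(\omega)\prod_{i\in\Bad(A)}(1-y/i)
\]
has degree less than $J/D$ and satisfies $\varphi_\omega(0)=f(\omega)$. The map $\omega\mapsto\varphi_\omega(j)$ is a linear combination of the $f_A$ with $j\notin\Bad(A)$. Share it optimally in $F_j$ and apply (a).
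\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gadget}]
We prove the following by induction on $h\in\{1,\dots,\binom k2\}$.
\begin{quote}
For all integers $C,D\ge2$ there are integers $s,N$ and a number $\tau\ge C\log(2N)$ such that every set $H$ of $h$ pairs has a board of width $O((C\log D)^c)$, and a plan of degree $D$ on it with volume $2^{ks}$ and size $N$, in which $\cost(\chi_e)\le2^{2s-\tau}$ for all $e\in H$. The exponent $c$ and the hidden constant depend only on $k$ and $h$.
\end{quote}
The theorem is the case $h=\binom k2$ and $C=2$. Observe that $\tau\le2s$ because costs are at least one, and that $ks$ is at most the width.

If $h<k/2$, some $i\in[k]$ lies in no pair of $H$. Put $kC$ bits in coordinate $i$ and none elsewhere, and take a single cell. Every $\chi_e$ with $e\in H$ is constant, so we may take $s=C$, $N=1$, and $\tau=2C$.

Otherwise $h\ge(k+1)/2$, as $k$ is odd. With $\kappa=1/k^2$ this gives
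\begin{equation}\label{eq:margin}
\frac2k-\frac1h\ge\frac{2}{k(k+1)}\ge\kappa .
\end{equation}

\emph{Parameters.} By the entropy bound on binomial sums, there is a $\theta\in(0,1/2)$, depending only on $k$, such that
\begin{equation}\label{eq:theta}
\sum_{i\le\theta M}\binom Mi2^i\le2^{\kappa M/4}\qquad\text{for all }M.
\end{equation}
Let $R$ be the least multiple of $hk$ that exceeds $(\ln D)/\theta$, and let $W=(10k^2C)^2$. Apply the inductive hypothesis for $h-1$ with $C'=4WR$, obtaining $s'$, $N'$, and $\tau'$. For $z\in H$, let $\Omega^z$ and $F^z$ be the board and the plan for $H\setminus\{z\}$, and write $\chi^z_e$ for the maps of this board. We may assume that every coordinate of $\Omega^z$ has at least $s'$ bits. Indeed, appending bits that are partitioned into singletons changes neither volume nor size, preserves the cost bounds, and at most doubles the width. Put
\[
w=W\lceil\log(2N')\rceil,\qquad M=wR,\qquad \Pi=M-R .
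\]
Then $\tau'\ge4WR\log(2N')\ge2M$.

\emph{Units.} A \emph{unit of type $z$} is the board with points $(P,a,a')\in\{0,1\}\times\Omega^z\times\Omega^z$, whose first coordinate is $(P,a_1,a')$ and whose $i$-th coordinate is $a_i$ for $i\ne1$. Let $\iota(P,a,a')=(1-P,a',a)$ and $\bar\chi_e=\chi_e\circ\iota$. On a unit we have
\[
\begin{array}{lll}
\chi_e=\chi^z_e(a), & \bar\chi_e=\chi^z_e(a') & \text{if }1\notin e,\\[2pt]
\chi_e=\langle P\rangle\otimes\chi^z_e(a)\otimes\langle a'\rangle,\quad & \bar\chi_e=\langle 1-P\rangle\otimes\chi^z_e(a')\otimes\langle a\rangle\quad & \text{if }1\in e.
\end{array}
\]
We define two plans on a unit.

The \emph{orbit plan} is the ordinary partition into the sets $\{\omega,\iota\omega\}$. It has volume $2$. Every map has cost at most $2$ in it, and $\chi_e+\bar\chi_e$ has cost at most $1$.

The \emph{box plan} is the product of three plans: singletons on $P$, the boxes on $a$ in which the first $s'$ bits of every $a_i$ vary, and $F^z$ on $a'$. It has volume $2^{2ks'}$ and size $N'$. Put $d_e=2^{2s'}$ if $1\notin e$, and $d_e=2^{(k+2)s'}$ if $1\in e$. By the displayed formulas and Lemma~\ref{le:rules}(a,b), the box plan has $\cost(\chi_e)\le d_e$ for every pair $e$. For $e\in H\setminus\{z\}$ it also has
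\[
\cost(\bar\chi_e)\le2^{-\tau'}d_e\qquad\text{and hence}\qquad\cost(\chi_e+\bar\chi_e)\le2d_e .
\]

\emph{The board and the plan.} Arrange $M$ units in $R$ rows of length $w$. All units of a row have the same type, and each type $z\in H$ has $R/h$ rows. The board $\Omega$ is the coordinatewise product of these units and of one extra factor, which has $kRs'$ bits in each coordinate $i\ne1$.

A \emph{selection} $B$ is a set that contains one unit from each row. Let $F_B$ be the product of the box plans on the units in $B$, the orbit plans on the other $\Pi$ units, and a single cell on the extra factor. Put $s_0=(k+1)Rs'$ and $s=s_0+\Pi/k$, which is an integer. Every $F_B$ has volume
\[
2^{2kRs'}\cdot2^\Pi\cdot2^{(k-1)kRs'}=2^{ks}.
\]
Let $F$ be the mixture of the $J=w^R$ plans $F_B$. Its size is $N=(wN')^R$.

\emph{Cost.} Fix $e\in H$. The map $\chi_e$ of $\Omega$ is the tensor product of the maps $\chi_e$ of its factors. On each unit whose type is not $e$, substitute $\chi_e=(\chi_e+\bar\chi_e)-\bar\chi_e$. Expanding gives $\chi_e=\sum_Af_A$, where $A$ is the set of units on which $-\bar\chi_e$ is chosen.

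We bound the cost of $f_A$ in $F_B$ factor by factor. A unit outside $B$ contributes at most $2$ if it has type $e$ or lies in $A$, and at most $1$ otherwise. Exactly $\Pi/h$ units outside $B$ have type $e$. A unit in $B$ contributes at most $2^{-\tau'}d_e$ if it lies in $A$, and at most $2d_e$ otherwise. The extra factor contributes $2^{2kRs'}$ if $1\notin e$ and $2^{kRs'}$ if $1\in e$; in both cases its product with $d_e^R$ is $2^{2s_0}$. Therefore
\begin{equation}\label{eq:term}
\cost_{F_B}(f_A)\le2^{2s_0+\Pi/h+R}\cdot2^{|A|-\tau'|A\cap B|}.
\end{equation}

Let $\Bad(A)$ be empty if $|A|\le\theta M$, and otherwise let it consist of the selections disjoint from $A$. In the second case, if $A$ has $\alpha_r$ units in row $r$, then
\[
\frac{|\Bad(A)|}{J}=\prod_{r=1}^R\Big(1-\frac{\alpha_r}{w}\Big)\le\exp(-|A|/w)<\exp(-\theta R)<\frac1D .
\]
So Lemma~\ref{le:rules}(c) applies. Fix $B$, and sum the last factor of~(\ref{eq:term}) over all $A$ with $B\notin\Bad(A)$. The sets with $|A|\le\theta M$ contribute at most $2^{\kappa M/4}$, by~(\ref{eq:theta}). The others meet $B$, and so contribute at most $3^M2^{-\tau'}\le1$. Using~(\ref{eq:margin}) and $R=M/w\le\kappa M/12$, we obtain
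\begin{align*}
\log\cost_F(\chi_e)&\le2s_0+\Pi/h+R+\kappa M/4+1\\
&\le2s-\kappa(M-R)+R+\kappa M/4+1\\
&\le2s-3\kappa M/4+3R\ \le\ 2s-\kappa M/2 .
\end{align*}
We take $\tau=\kappa M/2$.

\emph{Size and width.} Since $\log W+2\le20k^2C$,
\[
C\log(2N)\le CR\log(2wN')\le CR(\log W+2)\lceil\log(2N')\rceil\le\frac{20k^2C^2M}{W}=\frac{\kappa M}{5}\le\tau .
\]
Let $\beta'$ bound the widths of the boards $\Omega^z$. The width of $\Omega$ is at most $M(2\beta'+1)+k^2Rs'$. As $R\le M\le\tau'/2\le s'\le\beta'$, this is $O(\beta'^2)$. By induction $\beta'$ is polynomial in $C'\log D$, and $C'=O(C^2\log D)$. Finally, $s$, $N$, and $\tau$ do not depend on the choice of $H$, which completes the induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:even}]
Let $e_1,\dots,e_{k/2}$ be disjoint pairs. The vectors $\chi_{e_1}(\omega)\otimes\dots\otimes\chi_{e_{k/2}}(\omega)$ are $|\Omega|$ distinct unit vectors. By~(\ref{eq:share}), each is a linear combination over $\ell$ of the tensor products of the $\ell$-th shares. On each of the $N|\Omega|/v$ cells these products span at most $d^{k/2}$ dimensions. Hence $|\Omega|\le d^{k/2}N|\Omega|/v$.
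\end{proof}

\subsection*{Exact counting}

\begin{proof}[Proof of Lemma~\ref{le:balanced}]
\emph{Parameters.} The polynomial $\Psi$ has degree $D=\binom k2\lceil3/\gamma\rceil$. Take $\Omega$, $F$, $s$, $N$, and $\tau$ from Theorem~\ref{th:gadget}. By appending bits partitioned into singletons, we may assume that all coordinates have the same length $\beta/k$. Since $\beta=O(\log^c(1/\gamma))$, we can fix a constant $\gamma>0$ with
\[
\gamma\le\eta/(k\beta).
\]
Let $T=\lfloor(\log g)/\beta\rfloor$, so that $2^{ksT}\le|\Omega^T|\le g$. By Lemma~\ref{le:rules}(b), the plan $F^T$ has volume $2^{ksT}$ and size $N^T$, and every $\chi_e$ has cost at most $d=2^{(2s-\tau)T}$ in it. Its shares and their spanning sets are tensor products of objects of constant size, so every machine can compute them.

Let $n^*=b\,m^{\gamma/2}\sqrt d$. We have $1\le d\le g$, and thus $g\le n^*\le bg$. Choose $b_0$ so that $n=b_02^{\beta T/k}$ lies in $[n^*,2n^*]$. Then $\Delta_i\le2m/n$ for all $i$, and $n^2\le m$ by~(\ref{eq:room}). By Theorem~\ref{to:hash}, $\tO(m/n^2)$ slots suffice for all lists w.h.p. Blocks therefore have length $L=\tO(m^{1+\gamma}/n^2)$.

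\emph{Correctness.} On the true blocks of a $k$-tuple of buckets, the sum over $\sigma$ in~(\ref{eq:psi}) is $1$ if $(v_i,v_j)$ is in the list and $0$ otherwise. So $\Psi$ counts the cliques hashed to that tuple. Fix $x\in[b_0]^k$. For each pair $e=\{i,j\}$, consider the linear map that sends $\langle\omega_i,\omega_j\rangle$ to the block between the buckets $(\omega_i,x_i)$ and $(\omega_j,x_j)$. It sends shares of $\chi_e(\omega)$ to shares of this block, and it sends the spanning sets to the combinations of stage~2. A reducer can thus rebuild the shares that it needs. All pairs use the same sharing scheme, so~(\ref{eq:share}) applies to $\Psi$. For each $\ell$, every $\omega$ lies in exactly one cell. The emitted numbers therefore add up to the number of cliques.

\emph{Stage 2.} For each pair, the total number of spanning vectors is at most
\[
N^T\cdot\frac{|\Omega^T|}{2^{ksT}}\cdot d\le g,
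\]
because $N\le2^\tau$. Use one reducer for each pair, each $(x_i,x_j)$, and each of the $L$ positions of a block. It reads at most $g$ field elements and writes at most $g$. Stages 1 and 2 together cost $O(m+n^2Lg)=\tO(mg^2)$, which is $\tO(M_0/g)$ by~(\ref{eq:room}).

\emph{Stage 3.} A reducer receives $O(dL)=\tO(S)$ words, and it evaluates~(\ref{eq:psi}) by nested loops in polynomial time. From $\tau\ge2\log(2N)$ and $k\ge3$ we get $N2^{-k\tau/2}\le2^{-\tau}\le1/4$. Moreover $m^{\gamma k/2}\le g^{1/\beta}$ and $4^{-T}\le4g^{-2/\beta}$. The number of reducers is therefore
\[
\frac{N^Tn^k}{2^{ksT}}=O\Big(b^k\,m^{\gamma k/2}\,\big(N2^{-k\tau/2}\big)^T\Big)=O\big(b^k/g^{1/\beta}\big).
\]
Since $Sb^k=M_0$, the claim follows with $\varepsilon_0=\eta/\beta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:skewed}]
Order the classes so that $\Delta_1\ge\dots\ge\Delta_k$, and put $\nu_i=m/\Delta_i$. Then $|V_i|\le4\nu_i$, and $\nu_1<bg$ because the sequence is skewed. If $V_i$ is hashed into $n_i$ buckets, each bucket has $\tO(\nu_i/n_i+1)$ nodes w.h.p. A multiway join with these numbers of buckets costs $\tO(m+S\prod_in_i)$, provided that any two buckets are joined by $\tO(S)$ edges. We use~(\ref{eq:room}) throughout and omit the rounding of bucket numbers.

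\emph{Case 1: $k\ge5$ and $\Delta_k\ge bg^2$.} Use a multiway join with $n_1=b/g$ and $n_i=b$ for $i>1$. A class with $\nu_i<bg$ has buckets of $\tO(g^2)$ nodes. Since $\nu_j\le m/(bg^2)$ for all $j$, every class has buckets of $\tO(S/g^2)$ nodes. Hence two buckets are joined by $\tO(S)$ edges whenever one of their classes has $\nu_i<bg$. For the other pairs, Theorem~\ref{to:hash} gives the same bound. The cost is $\tO(M_0/g)$.

\emph{Case 2: $k\ge5$ and $\Delta_k<bg^2$, or $k=3$ and $\Delta_k\le b/g$.} Write $\Delta=\Delta_k$. As in~\cite{FFF14}, build the subgraph induced by $\Gamma(v)$ for each $v\in V_k$, by generating all pairs of neighbors and matching them against the edges. This costs $O(m\Delta)$. Cut each $\Gamma(v)$ into groups of at most $\sqrt S$ nodes, as few as possible. Each $(k-1)$-tuple of groups goes to a reducer, which counts the cliques that it forms with $v$. For one node $v$ this costs $O(\Delta^2+S(\Delta/\sqrt S)^{k-1})$, so the total is
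\[
O\big(m\Delta+m\Delta^{k-2}/S^{(k-3)/2}\big).
\]
For $k=3$ this is $O(mb/g)$. For $k\ge5$ it is $O(mbg^2+M_0g^{2k}/S)$. Both are $O(M_0/g)$.

In the remaining cases $k=3$ and $\nu_2\le\nu_3<mg/b$.

\emph{Case 3: $\nu_2<bg^{11}$.} Use a multiway join with $n_1=n_2=b/g^{13}$ and $n_3=bg^{25}$. The buckets of $V_1$ and $V_2$ have $\tO(g^{24})$ nodes, and those of $V_3$ have $\tO(S/g^{24})$. Any two buckets are thus joined by $\tO(S)$ edges, and there are $b^3/g$ reducers.

\emph{Case 4: $\nu_2\ge bg^{11}$.} Let $q=32$ and consider the trilinear form
\[
\Phi=\sum_{P\in\{0,1\}}\ \sum_{a,c,a',c'\in[q]}x[P,a',c';a]\;z[P,a',c';c]\;y[a;c],
\]
which counts triangles among three sets of sizes $2q^2$, $q$, and $q$. Compare it with
\begin{equation}\label{eq:pan}
\sum_{a,c,a',c'}\big(x[0,a',c';a]+x[1,a,c;a']\big)\big(z[0,a',c';c]+z[1,a,c;c']\big)\big(y[a;c]+y[a';c']\big).
\end{equation}
Label the eight sums in the expansion of~(\ref{eq:pan}) by three bits, which tell whether the first or the second summand is taken from each factor. The sums $000$ and $111$ add up to $\Phi$. In the sums $001$, $010$, $011$, $100$, $101$, and $110$, the index $a$, $a'$, $c$, $c'$, $a$, and $a'$, respectively, occurs in only one factor, and this factor is never $y$. Summing over that index inside its factor turns each of the six into $q^3$ products with one $y$-variable each. After subtracting them, $\Phi$ is a sum of $r=q^4+6q^3=38q^3$ products of three linear forms, with at most $t=2q^4+6q^3=70q^3$ occurrences of $y$-variables in all. The number of monomials of $\Phi$ is $v=64q^3$, and
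\[
rt/v^2=2660/4096<2/3 .
\]
Let $T=\lceil18\log g\rceil$ and $\rho=t/r<2$. The $T$-th tensor power of this identity counts triangles among sets of sizes $(2q^2)^T$, $q^T$, and $q^T$. It has $r^T$ products and at most $t^T$ occurrences of $y$-variables. Splitting long $y$-forms, we obtain at most $2r^T$ products with at most $\lceil\rho^T\rceil$ $y$-variables each. By trilinearity, the identity remains valid if the variables are replaced by matrix blocks and each product by $\sum_{i,j,l}X_{ij}Z_{il}Y_{jl}$.

Hash $V_1$ into $n_1=\Theta(b/\rho^{T/2})$ buckets, a multiple of $(2q^2)^T$. Hash each of $V_2$ and $V_3$ into $n_2=\Theta(bg^2\rho^{T/2})$ buckets, a multiple of $q^T$. These choices are possible because $(2q^2)^T\rho^{T/2}=O(g^{207})$. Note that $n_2=O(bg^{11})$. Number the nodes within each bucket, and pad the buckets of each class to a common size. The adjacency matrices $X$ on $V_1\times V_2$ and $Z$ on $V_1\times V_3$ are then cut into blocks that have, zeros included,
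\[
\tO\Big(\frac{bg}{n_1}\cdot\frac{mg}{b\,n_2}\Big)=\tO(S)
\]
entries. We keep the adjacency matrix $Y$ on $V_2\times V_3$ in sparse form. Since $\Delta_3\le\Delta_2=O(m/n_2)$, Theorem~\ref{to:hash} shows that each of its blocks has $\tO(m/n_2^2)=\tO(S/\rho^T)$ nonzero entries.

Group the buckets of $V_1$ into sets of size $(2q^2)^T$, and those of $V_2$ and $V_3$ into sets of size $q^T$. Apply the identity to each triple of sets, with one reducer per product. A reducer receives one combination of $X$-blocks, one combination of $Z$-blocks, and at most $\lceil\rho^T\rceil$ blocks of $Y$, which makes $\tO(S)$ words. The number of reducers is at most
\[
2r^T\cdot\frac{n_1n_2^2}{v^T}=O\Big(b^3g^4\,(rt/v^2)^{T/2}\Big)=O(b^3/g),
\]
because $(2/3)^9<2^{-5}$. The combinations are computed separately for each position in a block and each two sets of buckets. Each of these $\tO(mg^2)$ computations reads and writes $O(r^T)=O(g^{378})$ words. The total cost is $\tO(mg^{380}+Sb^3/g)=\tO(M_0/g)$.
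\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Apply Lemmas~\ref{le:balanced} and~\ref{le:skewed} in parallel to all sequences of degree classes, with $\delta/2$ in place of $\delta$ and with $S/\log^cm$ in place of $S$. For a large enough constant $c$ the local space is $O(S)$. The communication cost grows by a polylogarithmic factor, which is absorbed by taking any $\varepsilon$ smaller than the savings in the two lemmas. Every clique is counted once for each ordering of its nodes, so we divide the total by $k!$.
\end{proof}

\subsection*{Distributed triangle counting}

\begin{proof}[Proof of Theorem~\ref{th:congest}]
The reduction to clusters follows~\cite{CPSZ21}. Apply Theorem~\ref{to:decomp} with $\alpha=1/6$ and $\zeta=1/5$. Call a node \emph{good} if at least half of its edges stay inside its cluster. For a cluster $C$, let $G_C$ consist of all edges incident to good nodes of $C$. A triangle belongs to $G_C$ if and only if at least two of its nodes are good nodes of $C$, and this holds for at most one cluster.

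We count the triangles of every $G_C$ and credit the result to one node of $C$. We then delete all edges that join two good nodes of the same cluster, which destroys exactly the triangles just counted. At most a $1/6$ fraction of the edges join different clusters, and at most twice as many are cluster edges at nodes that are not good. So at most half of the edges survive, and $O(\log n)$ repetitions count every triangle once.

It remains to count the triangles of $G_C$ using only the edges inside $C$. Suppose that $C$ has $p\ge2$ nodes and average internal degree $\bar d\ge1$, and let $\deg_C$ denote internal degrees. A good node $u$ holds at most $2\deg_Cu$ edges of $G_C$, so $G_C$ has at most $m=2p\bar d$ edges. If $p\le n^{1/10}$, we collect them at one node in $O(n^{1/5})$ rounds. Assume therefore that $p>n^{1/10}$, so that $\log m=\Theta(\log n)$.

Let $\varepsilon_1$ be the constant of Theorem~\ref{th:main} for $k=3$ and $\delta=1/4$. Put $\xi=\min\{1/12,2\varepsilon_1/3\}$ and $S=m/p^{2/3+\xi}$. From $p\le m\le2p^2$ we get $m^{1/4}\le S\le m^{3/4}$. Theorem~\ref{th:main} thus counts the triangles of $G_C$ with local space $O(S)$ and communication cost
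\[
O\big(S\,(m/S)^{3/2}m^{-\varepsilon_1}\big)=O\big(S\,p^{1+3\xi/2-\varepsilon_1}\big)=O(Sp).
\]

We simulate this algorithm in $C$, whose diameter is polylogarithmic. Let $\hat d(u)$ be $\deg_Cu$ rounded down to a power of two. Using a breadth-first tree, renumber the nodes in order of $\hat d$ and broadcast how many nodes have each value. Node $u$ hosts $\lfloor4\hat d(u)/\bar d\rfloor$ virtual machines. There are between $p$ and $4p$ machines, and every node can compute the host of each machine and its rounded degree.

Assign map instances to independent random machines. Assign reduce instances by a $\Theta(\log n)$-wise independent hash function of their keys, which we broadcast. By Theorem~\ref{to:chernoff}, each machine sends and receives $\tO(S)$ words w.h.p. Node $u$ is therefore the source and the destination of $\tO((1+S/\bar d)\deg_Cu)$ messages. By Theorem~\ref{to:route}, each of the $O(1)$ MapReduce rounds takes
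\[
(1+S/\bar d)\,n^{o(1)}=(1+2p^{1/3-\xi})\,n^{o(1)}\le n^{1/3-\xi+o(1)}
\]
rounds. All clusters work in parallel, and the theorem follows with $\varepsilon=\xi/2$.
\end{proof}

\end{document}
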